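# A global convergence rate for orthogonalization-free spectral embedding by mini-batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral embedding requires the leading eigenvectors of a large graph matrix. SpecNet2 (Chen, Li and Cheng 2022) finds them by minimizing a quartic objective one batch of rows at a time. Its convergence theorem uses a stepsize that decays polynomially in the number $n$ of samples, and gives no bound on the running time. This paper proves a global rate for the same batch update, with no added noise and for any embedding dimension. The batches may come in any order, provided that all rows receive nearly the same degree-weighted total stepsize in each round, which can be arranged on every graph. With a stepsize that is only polylogarithmically small, and from a uniformly random point of any ball of radius $r$ in a bounded region, the objective error falls below $\epsilon$ within $\epsilon^{-1}\operatorname{polylog}(n/(r\delta\epsilon))$ rounds, with probability at least $1-\delta$. No eigengap is needed. If there is a gap $\gamma$, linear convergence starts after $\gamma^{-1}\operatorname{polylog}(n/(r\delta\gamma))$ rounds, and the factor $\gamma^{-1}$ is sharp for this iteration.

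## 1 Introduction

Eigenvectors of graph Laplacians provide low-dimensional coordinates for clustering and visualizing data. On a large graph one would like to compute them by reading a few rows of the affinity matrix at a time, without orthogonalizing full vectors. Chen, Li and Cheng [1] designed SpecNet2 for this purpose. Their main theorem says that the underlying block coordinate iteration reaches a global minimizer from almost every point of a bounded region.

Such a statement does not show that the method is efficient. The objective can have exponentially many families of saddle points, and for general objectives randomly initialized gradient descent can spend exponential time passing saddles [6]. The usual analysis of eigensolvers is also unavailable. It follows the overlap of the iterate with the leading eigenvectors, which starts at about $n^{-1/2}$. A batch update does not commute with the matrix, and a worst-case bound on the resulting error exceeds this overlap unless the stepsize is polynomially small in $n$.

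We instead compare the iteration with a slightly perturbed copy of itself. The contributions are as follows.

- We prove a gap-free global rate for the SpecNet2 update under balanced batch schedules, and a linear rate when there is an eigengap (Theorem 4.7). The number of rounds and the inverse stepsize are polylogarithmic in $n$ and polynomial in the embedding dimension. The matrix may be indefinite and may have repeated eigenvalues.

- We make "almost every initial point" quantitative. The guarantee holds in every ball of the initial region, including one centered at a saddle, and its radius enters only through a logarithm.

- We show that the linearized iteration has a right inverse of controlled norm. A small perturbation in the middle of a run can then be traded for a change of the initial point, so that random initialization does the work of injected noise.

Section 2 recalls the problem and earlier results, and Section 3 introduces balanced schedules. Section 4 states the results. Section 5 discusses their limits, and Section 6 contains the proofs.

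## 2 Background

### 2.1 The orthogonalization-free objective

Let $W\in\mathbb R^{n\times n}$ be symmetric, let $D$ be diagonal with entries $D_i>0$, and let $K<n$. As in [1], the pencil $(W,D)$ is assumed to have at least $K$ positive eigenvalues. In spectral embedding, $D$ is the degree matrix of a graph. The matrix $W$ is its affinity matrix, possibly deflated by subtracting $D\mathbf 1\mathbf 1^\top D/\operatorname{tr}D$. The objective is
$$f_2(Y)=\frac1{n^2}\operatorname{tr}\Big(-2Y^\top WY+\frac1{n^2}(Y^\top DY)^2\Big),\qquad Y\in\mathbb R^{n\times K}.$$
A step of size $\alpha>0$ on a batch $\mathcal B\subset[n]$ changes only the rows in $\mathcal B$:
$$Y_{\mathcal B}\leftarrow Y_{\mathcal B}+\frac{4\alpha}{n}\Big(WY-\frac1{n^2}DYY^\top DY\Big)_{\mathcal B}.\tag{1}$$
Both the full and the neighbor evaluation schemes of [1] compute this step.

### 2.2 Summary of the SpecNet2 convergence theorem

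Assume a gap after the $K$-th eigenvalue. Theorem 5.1 of [1] identifies the local minimizers of $f_2$ as the leading eigenvectors, scaled by the square roots of their eigenvalues, up to a rotation. Theorem 5.6 of [1] applies (1) cyclically over a fixed partition with a constant stepsize. It proves convergence to global minimizers from almost every $Y$ with $\max_i\|D_i^{1/2}Y_i\|_2<R_0$. Among other conditions it requires
$$\alpha<\big(48\,n^2K^2R_0^6\max_iD_i^2\big)^{-1}.$$
The proof uses the stable manifold argument of [2] and yields no rate.

### 2.3 Other related works

Saddle avoidance has been extended to randomized coordinate descent [3, 4] and to non-autonomous iterations [5], again without time bounds. Polynomial bounds are known when noise is added [7]. Li and Wu [8] obtain rates in a framework that contains SpecNet2, but their results are local and assume a gradient inequality.

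For $K=1$, coordinate descent on the quartic objective is studied in [9], and [10] obtains global rates by using coordinate descent inside shift-and-invert iterations. For general $K$, gap-free global rates are known for Oja's algorithm [11], which orthogonalizes and uses independent samples. For full-batch descent on the quartic objective, fast convergence is known from small initialization [12]. The fast rate of [13] from large initialization assumes a bound on the saddle escape times. We know of no earlier global rate for the mini-batch iteration (1) with general $K$.

Our proof borrows several ideas. The two-trajectory argument in Lemma 4.5 adapts that of Jin et al. [7]. Minimal-norm solutions of a linearized recursion are the basis of least squares shadowing [14], and shadowing was applied to optimization in [15]. Lemma 4.4 integrates by parts in the manner of linear response theory. Lemma 6.1 combines a convexity identity of Agmon–Nirenberg type [16] with Hörmander's duality argument [17]. Riccati coordinates and the monotonicity of Ritz values along eigenvector flows are classical [18], and estimate (13) is modeled on the Li–Yau inequality [19].

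## 3 Balanced Mini-batch Iterations

### 3.1 The rescaled problem

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\partial$ for the derivative of a map. Let $\operatorname{abs}(W)$ be the entrywise absolute value, and fix $\nu\ge\|D^{-1/2}\operatorname{abs}(W)D^{-1/2}\|$. One can take $\nu=1$ for a graph affinity and $\nu=2$ after deflation. Set
$$A=\nu^{-1}D^{-1/2}WD^{-1/2},\qquad X=\frac{D^{1/2}Y}{n\sqrt\nu}.$$
Then $\|A\|\le\|\operatorname{abs}(A)\|\le1$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, so that $\lambda_K>0$. Put $\gamma=\lambda_K-\max(\lambda_{K+1},0)$, which may be zero. We have $f_2(Y)-\min f_2=4\nu^2h(X)$, where
$$h(X)=\tfrac14|X^\top X|^2-\tfrac12\operatorname{tr}(X^\top AX)+\tfrac14\sum_{i\le K}\lambda_i^2 .$$
We use the functions
$$S=X^\top X,\qquad G=-\nabla h=AX-XS,\qquad P=X^\top G=P^\top,\qquad M=\partial G.$$
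Differentiation gives
$$M\Delta=A\Delta-\Delta S-X(X^\top\Delta+\Delta^\top X),\tag{2}$$
$$\partial P\,\Delta=G^\top\Delta+\Delta^\top G-X^\top\Delta S-S\Delta^\top X.\tag{3}$$
Step (1) becomes $X\leftarrow X+HG(X)$. Here $H$ is diagonal, with $H_{ii}=4\nu\alpha D_i/n$ for $i\in\mathcal B$ and $H_{ii}=0$ otherwise.

### 3.2 Different batch schedules

A *round* is a finite list of steps (1), with matrices $H_1,\dots,H_b$. Its batches may overlap. For $0<\eta\le1$, we call it *$\eta$-balanced* if
$$\Big\|\sum_{p=1}^bH_p-\eta I\Big\|\le\eta^2.\tag{4}$$
The following rounds are $\eta$-balanced in any order of their batches.

- ***Plain scheme.*** If $D_{\max}\le(1+\eta)D_{\min}$, make one pass over any partition with $\alpha=n\eta/(4\nu D_{\min})$. This is the iteration of [1, Theorem 5.6]. For an arbitrary graph it applies to the pencil $(D^{-1/2}WD^{-1/2},I)$, which is used in [1, Appendix B.1] to compute the same embedding.

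- ***Blockwise stepsizes.*** For any $(W,D)$, partition the rows so that the degrees within a batch differ by a factor of at most $1+\eta$. Make one pass, with $\alpha=n\eta/(4\nu\min_{i\in\mathcal B}D_i)$ on batch $\mathcal B$.

- ***Constant stepsize with repeated visits.*** For any $(W,D)$, take $\alpha=n\eta^2/(4\nu D_{\max})$ and let row $i$ occur in $\lfloor D_{\max}/(\eta D_i)\rfloor$ batches.

From now on all rounds are $\eta$-balanced and fixed in advance, though they may differ from one another. We write $F_k$ for the polynomial map defined by round $k$. A sequence with $X_{k+1}=F_k(X_k)$ is called an *orbit*.

### 3.3 Computational cost

With the neighbor evaluation scheme of [1], a pass over the rows takes on the order of $\operatorname{nnz}(W)K+nK^2$ operations, where a deflation term is stored separately. In the first two schedules a round is one pass. In the third it costs at most $D_{\max}/(\eta D_{\min})$ passes.

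## 4 Theoretical Analysis

Initial points lie in $\{|X|\le R\}$. Set
$$\kappa=\max\{2,K,R,1/\lambda_K\}.$$
In each statement, $C$ is a sufficiently large absolute constant, which may differ between statements. The notations $a\lesssim b$ and $O(b)$ hide a factor $\kappa^{C'}$ with $C'$ absolute. Within a proof, $C'$ never depends on the constant $C$ of the statement being proved.

Let $\mathcal S=\{X:h(X)\le\max_{|X'|\le R}h(X')\}$. Since $h(X)\ge|X|^4/(4K)-|X|^2/2$, the unit neighborhood of $\mathcal S$ lies in a closed ball $\mathcal D$ about the origin of radius $R'\lesssim1$. On the unit neighborhood of $\mathcal D$, the function $h$ and its derivatives are $O(1)$.

### 4.1 Analysis of energy landscape

Given $X$, choose an orthogonal matrix $[Q,Q_\perp]$ such that $Q$ has $K$ columns and $X=Q\hat X$ for some $K\times K$ matrix $\hat X$. Put
$$B=Q^\top AQ,\quad B_\perp=Q_\perp^\top AQ_\perp,\quad J=Q_\perp^\top AQ,\quad \mu(X)=\lambda_{\max}(B_\perp)-\lambda_{\min}(B).$$

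**Lemma 4.1.** *Let $X\in\mathcal D$ and $s=\lambda_{\min}(S)$.*

*(a) If $h\le\lambda_K^2/16$, then $s\ge\lambda_K/2$.*

*(b) $\lambda_{\max}(M)\ge\lambda_K-3s$.*

*(c) If $s\ge\lambda_K/4$, then $|J|\lesssim|G|$ and $h\lesssim\max(\mu(X),0)+|G|$.*

*(d) If $\gamma>0$ and $h\le\gamma\lambda_K/16$, then $|G|^2\ge\gamma\lambda_Kh/2$.*

### 4.2 Global convergence

Two obstacles have to be removed. The law of $X_k$ becomes highly concentrated, and it might concentrate near the stable set of a saddle. Also, the negative curvature at a saddle can be far weaker than the mini-batch error. Lemmas 4.3 and 4.4 deal with the first obstacle. For the second, we use that the error of a round is proportional to the gradient.

**Lemma 4.2.** *If $\eta\le\kappa^{-C}$, then on $\mathcal D$
$$F_k(X)=X+\eta\,(I+E_k(X))\,G(X),$$
where the linear operators $E_k(X)$ satisfy $\|E_k\|+\|\partial E_k\|+\|\partial^2E_k\|\lesssim\eta$. In particular, $\|\partial F_k-I\|\lesssim\eta$, $\|\partial^2F_k\|\le1$, and*
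$$|F_k(X)-X|\le2\eta|G(X)|,\qquad h(F_k(X))\le h(X)-\tfrac\eta2|G(X)|^2.\tag{5}$$

We assume this bound on $\eta$ throughout, so orbits starting in $\mathcal S$ stay there. For any sequence $\mathbf x=(x_0,\dots,x_N)$, define
$$\Phi(\mathbf x)=\big(x_{k+1}-F_k(x_k)\big)_{k<N},\qquad L(\mathbf x)=\partial\Phi(\mathbf x),\qquad \sigma(\mathbf x)=\min_{|w|=1}|L(\mathbf x)^\top w|.$$
Thus $\sigma(\mathbf x)\ge s$ means that, for every $\xi$, the recursion
$$\Delta_{k+1}=\partial F_k(x_k)\Delta_k+\xi_k,\qquad 0\le k<N,\tag{6}$$
has a solution with $|(\Delta_k)_{k\le N}|\le|\xi|/s$. The initial value $\Delta_0$ is free, so $\sigma$ need not be exponentially small along an unstable orbit.

**Lemma 4.3.** *Let $\mathbf X=(X_0,\dots,X_N)$ be an orbit in $\mathcal S$ with $T=\eta N\ge2$, and set
$$\Gamma=1+\eta\sum_{k<N}(1+\eta k)|G(X_k)|^2 .$$
Then $\sigma(\mathbf X)\ge\eta(\kappa T)^{-C}$ in each of the following cases:*

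*(i) $\eta\le(\kappa T)^{-C}$;*

*(ii) $h(X_0)\le\lambda_K^2/16$ and $\eta\le(\kappa\Gamma)^{-C}$.*

In the probabilistic statements, $0<r\le1$ and **$X_0$ is uniform on a ball of radius at least $r$ contained in $\{|X|\le R\}$.** Let $\mathbf x(X_0,\xi)$ be the sequence that starts at $X_0$ and satisfies $\Phi=\xi$.

**Lemma 4.4.** *Let $0<a\le1$, and let $\mathcal F$ be a compact set of $N$-round orbits in $\mathcal S$ on which $\sigma\ge2a$. For every $\xi$,*
$$\mathbb P\big(\mathbf x(X_0,0)\in\mathcal F\big)\le\mathbb P\big(\operatorname{dist}(\mathbf x(X_0,\xi),\mathcal F)<a\big)+\frac{7nKN|\xi|}{ra^2}.$$

The next lemma shows that a perturbed orbit rarely stalls.

**Lemma 4.5.** *Let $\ell\ge1$, $\theta>0$, $\zeta=(\kappa^C\ell)^{-1}$ and $\eta\le\zeta$. Fix $m$ consecutive rounds with $\tau=\eta m\ge\kappa^C\ell/\theta$. Call a point $x_0$ slow if its orbit under these rounds satisfies $\frac1m\sum_{j<m}|G(x_j)|^2\le(\zeta/\tau)^2$. Suppose that
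$$Z\in\mathcal S,\qquad h(Z)\ge\theta,\qquad|G(Z)|\le\zeta/\tau,\qquad 0<\rho\le\zeta/\tau .$$
Then slow points occupy at most a fraction $nKe^{-\ell}/\rho$ of the ball of radius $\rho$ about $Z$.*

Together, the last two lemmas give progress for the unperturbed orbit.

**Lemma 4.6.** *Let $N$ be even, $T=\eta N$, $e^\ell\ge\max\{N,\kappa n/r\}$ and $\eta\le(\kappa\ell)^{-C}$. For every $\theta>0$,*
$$\mathbb P\Big(\sigma(X_0,\dots,X_N)\ge e^{-\ell},\quad h(X_{N/2})\le\frac{\theta^2T}{(\kappa\ell)^C},\quad h(X_N)\ge\theta\Big)\le e^{-\ell}.$$

Progress bounds $\Gamma$, which bounds $\sigma$ from below, which yields further progress. Iterating this gives the main result.

**Theorem 4.7 (Global Convergence Rate).** *There is an absolute constant $C$ with the following property. Let $r,\delta,\epsilon\in(0,1]$, and suppose that all rounds are $\eta$-balanced with
$$\eta\le\frac1\Lambda,\qquad \Lambda=\Big(\kappa\log\frac{\kappa n}{r\delta\epsilon\eta}\Big)^{C}.$$
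Let $X_0$ be uniform on any ball of radius at least $r$ contained in $\{|X|\le R\}$, and put $k_0=\lceil\Lambda/(\eta\epsilon)\rceil$. With probability at least $1-\delta$, the following hold.*

*(a) $h(X_k)\le\epsilon$ for all $k\ge k_0$.*

*(b) If $\gamma>0$ and $\epsilon=\gamma\lambda_K/16$, then $X_k$ converges to a global minimizer, and*
$$h(X_k)\le\epsilon\Big(1-\frac{\eta\gamma\lambda_K}{4}\Big)^{k-k_0}\qquad\text{for all }k\ge k_0 .$$

The stepsize condition holds for $\eta=(\kappa\log\frac{\kappa n}{r\delta\epsilon})^{-C'}$ with a larger absolute constant $C'$. For bounded $\kappa$, part (b) therefore reaches any accuracy $\epsilon'\le1/2$ in
$$\frac1\gamma\,\operatorname{polylog}\Big(\frac{n}{r\delta\gamma}\Big)\log\frac1{\epsilon'}$$
rounds. The power of $\gamma$ cannot be lowered.

**Proposition 4.8.** *Suppose that $\lambda_K>\lambda_{K+1}>0$ and $R\ge\sqrt K+1$. There is a ball of radius $\gamma/8$ in $\{|X|\le R\}$ from which every orbit needs $k\gtrsim1/(\eta\gamma)$ rounds to come within distance $\sqrt{\lambda_K}/2$ of a global minimizer.*

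*Remark 1.* Conditioning extends the theorem to random balanced schedules that are independent of $X_0$, such as reshuffling. It also covers Gaussian initialization. Indeed, independent $\mathcal N(0,s^2/(nK))$ entries give a mixture of uniform laws on centered balls of radius $s\chi/\sqrt{nK}$, where $\chi^2$ is chi-squared with $nK+2$ degrees of freedom. This radius lies in $[s/2,2s]$ except with probability exponentially small in $nK$.

## 5 Discussion

For bounded $\kappa$, the first two schedules of Section 3.2 find the spectral embedding of any graph with work nearly linear in $(\operatorname{nnz}(W)+n)/\gamma$. They use no warm start, orthogonalization or added noise.

The result has three limitations. First, (4) is an assumption on the schedule that [1] does not make. If the degrees are far from equal and (1) is run on the unnormalized pencil, with one stepsize and one visit per row, our theorem gives no rate. Second, the exponent $C$ is large and has not been optimized, so the gain in stepsize is asymptotic in $n$. Third, like the theory in [1], the analysis concerns the matrix iteration and does not cover a neural network parametrization of $Y$.

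## 6 Proofs

### 6.1 Proof of Lemma 4.1

Let $\Sigma=\hat X\hat X^\top$. Let $s_i$ and $b_i$ be the eigenvalues of $\Sigma$ and $B$ in decreasing order, so that $s_K=s$. By interlacing, $b_i\le\lambda_i\le1$. Put $u=\sum_{i\le K}(\lambda_i-b_i)$. Since $\operatorname{tr}(X^\top AX)=\langle B,\Sigma\rangle\le\sum b_is_i$,
$$\frac14\sum_i(s_i-\lambda_i)^2+\frac{su}2\le h=\frac14|\Sigma-B|^2+\frac14\sum_i(\lambda_i^2-b_i^2)\le\frac14|\Sigma-B|^2+\frac u2.\tag{7}$$
The left inequality proves (a).

For (b), take a unit vector $q$ with $Sq=sq$. A leading $K$-dimensional eigenspace of $A$ contains a unit vector $v$ orthogonal to $X(q^\perp)$. Then $X^\top v=cq$ with $c^2\le s$. By (2),
$$\langle M(vq^\top),vq^\top\rangle=v^\top Av-s-2c^2\ge\lambda_K-3s.$$

Next, $Q^\top G=(B-\Sigma)\hat X$ and $Q_\perp^\top G=J\hat X$, so
$$s\,(|\Sigma-B|^2+|J|^2)\le|G|^2.\tag{8}$$
Let $\Pi$ be the orthogonal projector onto a leading $K$-dimensional eigenspace, with blocks $\Pi_{ij}$ in the basis $[Q,Q_\perp]$. Define $x\ge0$ by $x^2=\operatorname{tr}\Pi_{22}=\operatorname{tr}(I-\Pi_{11})\le K$. From $\Pi^2=\Pi$ we get $|\Pi_{21}|\le x$. Hence
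$$u=\langle B_\perp,\Pi_{22}\rangle-\langle B,I-\Pi_{11}\rangle+2\langle J,\Pi_{21}\rangle\le\mu(X)x^2+2|J|x.\tag{9}$$
Inequalities (7)–(9) prove (c).

In (d), part (a) and (7) give $s\ge\lambda_K/2$ and $u\le\gamma/4$. We have $b_K\ge\lambda_K-u$. Ky Fan's inequality $\operatorname{tr}B+\lambda_{\max}(B_\perp)\le\sum_{i\le K+1}\lambda_i$ gives $\lambda_{\max}(B_\perp)\le\lambda_{K+1}+u$. Thus $\mu(X)\le-\gamma/2$, and (9) yields $u\le2|J|^2/\gamma$. By (7) and (8), $h\le|G|^2/(\gamma s)$, which proves (d). ∎

### 6.2 Proof of Lemma 4.2

On sequences $\mathbf U=(U_0,\dots,U_b)$ of complex $n\times K$ matrices, use the norm
$$|\mathbf U|_\star^2=\sum_i\max_p|(U_p)_{i,:}|^2 .$$
The constant sequence $\overline X=(X,\dots,X)$ has norm $|X|$, and $|U_p|\le|\mathbf U|_\star$. Termwise multiplication by $A$ has norm at most $\|\operatorname{abs}(A)\|\le1$. The trilinear map $(\mathbf U,\mathbf V,\mathbf W)\mapsto(U_pV_p^\top W_p)_p$ also has norm at most one. So the termwise extension $\mathbf G$ of $G$ satisfies $\|\partial\mathbf G(\mathbf U)\|\le1+3|\mathbf U|_\star^2$. By (4), the operator $(\mathcal H\mathbf U)_p=\sum_{q=1}^pH_qU_{q-1}$ has norm at most $2\eta$.

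The iterates within a round started at $X$ form the unique solution of $\mathbf U=\overline X+\mathcal H\mathbf G(\mathbf U)$. For complex $X$ with $|X|\le R'+1$, the right side is a contraction of the unit ball about $\overline X$. Hence $|\mathbf U-\overline X|_\star\le1$. With $\mathbf M=\int_0^1\partial\mathbf G(\overline X+t(\mathbf U-\overline X))\,dt$, we have $\|\mathbf M\|\lesssim1$ and
$$\mathbf U-\overline X=(I-\mathcal H\mathbf M)^{-1}\mathcal H\,\overline{G(X)}.$$
Define $\eta(I+E(X))V$ as the last entry of $(I-\mathcal H\mathbf M)^{-1}\mathcal H\overline V$. The last entry of $\mathcal H\overline V$ is $\sum_pH_pV$, so (4) and the Neumann series give $\|E\|\lesssim\eta$. Since $E$ is holomorphic, Cauchy's estimates bound its derivatives on $\mathcal D$. The remaining assertions follow by differentiation and by Taylor expansion of $h$. ∎

### 6.3 Proof of Lemma 4.3

We first solve a linear equation whose coefficient is nearly decreasing.

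**Lemma 6.1.** *Let $\mathcal A(t)$, $t_0\le t\le t_1$, be a Lipschitz family of symmetric operators on a Euclidean space. Suppose that $\dot{\mathcal A}\preceq\beta(t)I$ with $\beta\ge0$ bounded. For every $\xi\in L^2$, the equation $\dot V=\mathcal AV+\xi$ has a solution with*
$$\|V\|_{L^2}\le2\exp\Big(\int(t-t_0)\beta\,dt\Big)\,\|(t-t_0)\xi\|_{L^2}.$$

*Proof.* For $w\in H^1$ vanishing at both ends, integration by parts gives
$$\|\dot w\pm\mathcal Aw\|_{L^2}^2=\|\dot w\|_{L^2}^2+\|\mathcal Aw\|_{L^2}^2\mp\int\langle\dot{\mathcal A}w,w\rangle\,dt .\tag{10}$$
If $\beta=0$, this and Hardy's inequality give $\|w/(t-t_0)\|_{L^2}\le2\|\dot w+\mathcal Aw\|_{L^2}$. The functional $\dot w+\mathcal Aw\mapsto-\int\langle\xi,w\rangle$ is therefore well defined, with norm at most $2\|(t-t_0)\xi\|_{L^2}$. Its Riesz representative $V$ solves the equation weakly, and hence lies in $H^1$.

In general, define $\psi$ by $\psi(t_0)=0$ and $\dot\psi(t)=\int_t^{t_1}\beta$. Then $\mathcal A+\dot\psi I$ is nonincreasing and $0\le\psi\le\int(t-t_0)\beta$. Apply the first case to $\dot U=(\mathcal A+\dot\psi I)U+e^\psi\xi$, and put $V=e^{-\psi}U$. ∎

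We now prove Lemma 4.3 in four steps.

**Step 1: passage to continuous time.** Let $X(t)$, $0\le t\le T$, be the piecewise linear path with $X(\eta k)=X_k$. Write $I_k=[\eta k,\eta(k+1)]$ and $g(t)=|G(X(t))|$. By Lemma 4.2, $g$ is within a factor $2$ of $|G(X_k)|$ on $I_k$, and
$$\dot X=G+e,\qquad|e|\lesssim\eta g,\qquad\int_0^T(1+t)g^2\,dt\lesssim\Gamma\lesssim T.$$
For functions on $[0,T]$, define
$$\|\Delta\|_0=\|\Delta\|_{L^2},\qquad\|\Delta\|_1=\|(1+t)\Delta\|_{L^2},\qquad[\Delta]=\|\Delta\|_0+\|\dot\Delta\|_1 .$$
Each $t$ lies in an interval $I\subset[0,T]$ of length $(1+t)/4$, and $|\Delta(t)|^2\le\frac2{|I|}\int_I|\Delta|^2+2|I|\int_I|\dot\Delta|^2$. Therefore
$$\sup_t\,(1+t)|\Delta(t)|^2\le8[\Delta]^2,\qquad\|g\Delta\|_1\lesssim\sqrt\Gamma\,[\Delta].\tag{11}$$
In particular, multiplication by a matrix function of size $O(1)$ with derivative $O(g)$ increases $[\cdot]$ by at most a factor $O(\sqrt\Gamma)$.

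We claim that for each $\xi\in L^2$ there is $\Delta\in H^1$ with
$$[\Delta]\le\Gamma'\|\xi\|_1,\qquad\|\dot\Delta-M\Delta-\xi\|_1\le\eta\Gamma'\|\xi\|_1.\tag{$*$}$$
Here $\Gamma'$ is an absolute power of $\kappa T$ in case (i), and of $\kappa\Gamma$ in case (ii).

We seek $\Delta=V+X\Xi$, where $\Xi$ is $K\times K$. With $c=X^\top V$, formula (2) gives
$$\dot\Delta-M\Delta=(\dot V-AV+VS)+e\,\Xi,$$
provided that
$$\dot\Xi=-(\Xi+\Xi^\top)S-c-c^\top.\tag{12}$$

**Step 2: the claim in case (i).** We have $\dot S=2P+O(\eta)$. By (3), $\dot P=2G^\top G-PS-SP+O(\eta)$. Let $p=\max(0,-\lambda_{\min}(P))$, which is Lipschitz in $t$. At almost every time with $p>0$, a unit vector $v$ with $Pv=-pv$ satisfies
$$\dot p=-v^\top\dot Pv=-2|Gv|^2-2p|Xv|^2+O(\eta).$$
Since $p\le|Xv||Gv|$, the arithmetic–geometric mean inequality gives $\dot p\le-4p^{3/2}+\eta'$ for a constant $0<\eta'\lesssim\eta$. The function $1/(4t^2)+(\eta')^{2/3}$ is a supersolution that blows up at $t=0$, so it bounds $p$. Thus
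$$-\dot S\preceq\beta I,\qquad\beta(t)=\min\Big\{O(1),\ \frac1{2t^2}+O(\eta^{2/3})\Big\}.\tag{13}$$
Split $\int_0^Tt\beta$ at a time equal to a suitable negative power of $\kappa$. Under (i), this shows that $\exp(\int_0^Tt\beta)\lesssim\sqrt T$. Lemma 6.1 with $\mathcal AV=AV-VS$ now gives a solution of $\dot V=AV-VS+\xi$ with $\|V\|_0\lesssim\sqrt T\|\xi\|_1$.

Solve (12) with $\Xi(0)=0$. The matrix $\Sigma=\Xi+\Xi^\top$ obeys $\dot\Sigma=-\Sigma S-S\Sigma-2(c+c^\top)$. Since $S\succeq0$, we get $\sup|\Sigma|\lesssim\int|V|$. Moreover, $|\dot\Xi|\lesssim|\Sigma|+|V|$ and $|\dot V|\lesssim|V|+|\xi|$. So $[V]$ and $[\Xi]$ are at most a power of $\kappa T$ times $\|\xi\|_1$. The residual in $(*)$ is $e\,\Xi$, and the claim follows.

**Step 3: the claim in case (ii).** By Lemma 4.1(a) and (5), $S(t)\succeq(\lambda_K/4)I$. Choose an orthonormal basis $Q(t)$ of the range of $X(t)$ with $Q^\top\dot Q=0$. Such a basis solves $\dot Q=\dot\Pi Q$, where $\Pi=XS^{-1}X^\top$. Differentiating $X=Q\hat X$ and $B=Q^\top AQ$, and using $|J|\lesssim g$, we find
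$$\dot Q=Q_\perp J+O(\eta g),\qquad\dot{\hat X}=B\hat X-\hat XS+O(\eta g),\qquad\dot B=2J^\top J+O(\eta g^2).\tag{14}$$

Extend $B$ continuously by constants to $[-1,2T+1]$, and extend $\xi\hat X^{-1}$ by zero. For $\mathcal AU=AU-UB$, formula (14) gives $\dot{\mathcal A}\preceq O(\eta g^2)I$ on $[0,T]$ and $\int(1+t)\|\dot{\mathcal A}\|\lesssim\Gamma$. Under (ii), the exponential factor in Lemma 6.1 is at most $2$. So there is a solution of
$$\dot U=AU-UB+\xi\hat X^{-1},\qquad\|U\|_{L^2(-1,2T+1)}\lesssim\|\xi\|_1 .$$
To bound $\dot U$, let $w=\min(1+t,\,2T+1-t)\,U$. It vanishes at both ends and satisfies $\|\dot w-\mathcal Aw\|_{L^2}\lesssim\|\xi\|_1$. Also,
$$\frac{|w(t)|^2}{1+t}\le2\int\frac{|w||\dot w|}{1+t'}\,dt'\le2\|U\|_{L^2}\|\dot w\|_{L^2}.$$
Then (10) gives $\|\dot w\|_{L^2}^2\lesssim\|\xi\|_1^2+\Gamma\|\xi\|_1\|\dot w\|_{L^2}$. Since $w=(1+t)U$ on $[0,T]$, it follows that $[U]\lesssim\Gamma\|\xi\|_1$.

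Put $V=U\hat X$. By (14) and $X^\top A=G^\top+SX^\top$,
$$\dot V=AV-VS+\xi+O(\eta g|U|),\qquad\dot c=Sc-cS+O(g|U|+|\xi|).$$
Write $\Xi=\Upsilon-S^{-1}c$. Then (12) is equivalent to
$$\dot\Upsilon=-(\Upsilon+\Upsilon^\top)S+z,\qquad z=\frac{d}{dt}(S^{-1}c)-c+S^{-1}cS .$$
Since $\dot S=O(g)$, we have $|z|\lesssim g|U|+|\xi|$. By (11), $\|z\|_1\lesssim\Gamma^{3/2}\|\xi\|_1$.

Constant skew-symmetric matrices solve the homogeneous equation. We may thus choose $\Upsilon$ so that its symmetric part $\Upsilon_s$ vanishes at $0$ and its skew part $\Upsilon_a$ vanishes at $T$. The lower bound on $S$ gives
$$|\Upsilon_s(t)|\le\int_0^te^{-\lambda_K(t-t')/2}|z(t')|\,dt' .$$
By Young's inequality and $1+t\le(1+t')(1+t-t')$, we get $\|\Upsilon_s\|_1\lesssim\|z\|_1$. Hence $\|\dot\Upsilon\|_1\lesssim\|z\|_1$. Integrating $\frac d{dt}\big((1+t)|\Upsilon_a|^2\big)$ gives $\|\Upsilon_a\|_0\le2\|\dot\Upsilon_a\|_1$. Thus $[\Upsilon]\lesssim\|z\|_1$.

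The functions $X$, $\hat X$ and $S^{-1}$ have size $O(1)$ and derivative $O(g)$. So $[V]$, $[\Xi]$ and $[\Delta]$ are at most a power of $\kappa\Gamma$ times $\|\xi\|_1$. The residual in $(*)$ is $O(\eta g(|U|+|\Xi|))$, and (11) proves the claim.

**Step 4: return to discrete time.** Identify a sequence $(\xi_k)$ with the function equal to $\xi_k/\eta$ on $I_k$. Take $\Delta$ from $(*)$, and put
$$\Delta_k=\Delta(\eta k),\qquad M_k=M(X_k),\qquad\omega=\dot\Delta-M\Delta-\xi.$$
By Lemma 4.2, the defect $\xi'_k=\Delta_{k+1}-\partial F_k(X_k)\Delta_k-\xi_k$ equals
$$\int_{I_k}\Big(\omega+(M\Delta-M_k\Delta_k)-E_kM_k\Delta_k-(\partial E_k\,\Delta_k)G(X_k)\Big)dt .$$
On $I_k$ we have $|M\Delta-M_k\Delta_k|\lesssim\eta g|\Delta|+\int_{I_k}|\dot\Delta|$ and $|M\Delta|\le|\dot\Delta|+|\xi|+|\omega|$. Therefore
$$|\xi'_k|\lesssim\int_{I_k}\Big(|\omega|+\eta\big(|\dot\Delta|+|\xi|+g|\Delta|\big)\Big)dt .$$
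By (11) and $(*)$, $\|\xi'\|_1\lesssim\eta\Gamma'\sqrt\Gamma\,\|\xi\|_1$. For large $C$, this gives $\|\xi'\|_1\le\|\xi\|_1/2$ in both cases.

Repeat the construction with $-\xi'$, and so on, and sum the geometric series. By (11), the sum is an exact solution of (6) with $\max_k|\Delta_k|\le6\Gamma'\|\xi\|_1$. Finally, $\|\xi\|_1\le(1+T)\eta^{-1/2}|(\xi_k)_k|$ and $N+1\le(1+T)/\eta$. Hence $1/\sigma(\mathbf X)\le6\Gamma'(1+T)^{3/2}/\eta$. Since $\Gamma\lesssim T$, the lemma follows. ∎

### 6.4 Proof of Lemma 4.4

By Lemma 4.2, $L$ is $1$-Lipschitz on $\mathcal D^{N+1}$. So $\sigma\ge a$ on the open $a$-neighborhood $\mathcal U$ of $\mathcal F$. On $\mathcal U$, define the vector field $V=L^+\xi$, where $L^+=L^\top(LL^\top)^{-1}$. The identity
$$\partial L^+=-L^+(\partial L)L^++(I-L^+L)(\partial L)^\top(LL^\top)^{-1}$$
gives $\|\partial V\|\le2|\xi|/a^2$. Also $|V|\le|\xi|/a$. Choose a smooth function $\varphi$ with values in $[0,1]$ that equals $1$ on $\mathcal F$, is supported in $\mathcal U$, and has $|\nabla\varphi|\le2/a$. Then
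$$|\operatorname{div}(\varphi V)|\le\big(2+2nK(N+1)\big)|\xi|/a^2 .$$

The map $\mathbf x\mapsto(x_0,\Phi(\mathbf x))$ is a diffeomorphism whose Jacobian is triangular with determinant one. It therefore preserves divergences. In the new coordinates $V$ has components $(V_0,\xi)$, because $LV=\xi$. Consequently,
$$\frac d{dt}\varphi\big(\mathbf x(x_0,t\xi)\big)=\operatorname{div}(\varphi V)-\operatorname{div}_{x_0}(\varphi V_0),$$
where the last divergence is taken with $\Phi$ fixed.

Average over the initial ball. Its surface-to-volume ratio is at most $nK/r$, so the divergence theorem bounds the average of the last term by $nK|\xi|/(ra)$. Hence
$$\Big|\frac d{dt}\mathbb E\,\varphi\big(\mathbf x(X_0,t\xi)\big)\Big|\le\frac{7nKN|\xi|}{ra^2}.$$
Integrate over $0\le t\le1$ and use $\mathbf 1_{\mathcal F}\le\varphi\le\mathbf 1_{\mathcal U}$. ∎

### 6.5 Proof of Lemma 4.5

Since $\theta\le h(Z)\lesssim1$, we have $\tau\ge1$. By (5) and the Cauchy–Schwarz inequality, the orbit of a slow point in the $\rho$-ball stays within $3\zeta$ of $Z$ for all $m$ rounds.

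**Step 1: coordinates.** We construct a map $\Psi$ on the ball of radius $4\zeta$ about $Z$, with first and second derivatives $O(1)$ and $\|\partial\Psi(Z)^{-1}\|\lesssim1$. It is then bi-Lipschitz with constants $O(1)$. We also construct a symmetric operator $\mathcal A$ with $\|\mathcal A\|\lesssim1$ and largest eigenvalue $\mu\gtrsim\theta$.

They will have the following property. For any round $F$ and any $X,X'$ within $3\zeta$ of $Z$, the difference $w=\Psi(X')-\Psi(X)$ satisfies
$$\begin{gathered}\Psi(F(X'))-\Psi(F(X))=w+\eta\mathcal Aw+\eta e,\\ |e|\lesssim\zeta\big(|\mathcal Aw|+\mu|w|\big)+\big(|G(Z)|+|G(X)|\big)|w|.\end{gathered}\tag{15}$$

Write $S_Z=Z^\top Z$. If $\lambda_{\min}(S_Z)<\lambda_K/4$, take $\Psi(X)=X$ and $\mathcal A=M(Z)$. Lemma 4.1(b) gives $\mu\gtrsim1\gtrsim\theta$. Lemma 4.2 gives $|e|\lesssim\zeta|w|$, so (15) holds.

Otherwise, take $Q,Q_\perp,B,B_\perp,J$ at $Z$ and define
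$$\Psi(X)=(\Theta,P,\Omega)=\big(Q_\perp^\top X(Q^\top X)^{-1},\ X^\top G(X),\ Z^\top X-X^\top Z\big),$$
$$\mathcal A(\Theta,P,\Omega)=\big(B_\perp\Theta-\Theta B,\ -PS_Z-S_ZP,\ 0\big).$$
Here $P$ is symmetric and $\Omega$ is skew, so the target space has dimension $nK$. Since $|G(Z)|\le\kappa^{-C}\theta$, Lemma 4.1(c) gives $\mu=\mu(Z)\gtrsim\theta$. With $c=Z^\top\Delta$, formula (3) gives
$$\partial\Psi(Z)\Delta=\big(Q_\perp^\top\Delta(Q^\top Z)^{-1},\ -cS_Z-S_Zc^\top+O(\zeta|\Delta|),\ c-c^\top\big).$$
The first component controls $Q_\perp^\top\Delta$, and the third controls the skew part of $c$. The second then controls the symmetric part of $c$, because $S_Z\succeq(\lambda_K/4)I$. Thus $\|\partial\Psi(Z)^{-1}\|\lesssim1$.

Using (3) and the symmetry of $X^\top G$, direct differentiation gives
$$\partial\Psi(X)G(X)=\mathcal A\Psi(X)+\phi(X)+\mathcal R(X)G(X),\tag{16}$$
where $\phi=(J-\Theta J^\top\Theta,0,0)$ and
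$$\begin{aligned}\mathcal R(X)\Delta=\big(0,\ \ &G^\top\Delta+\Delta^\top G-X^\top\Delta(S-S_Z)-(S-S_Z)\Delta^\top X,\\ &(Z-X)^\top\Delta-\Delta^\top(Z-X)\big).\end{aligned}$$
The Lipschitz constant of $\phi$ is $O(|J|)=O(|G(Z)|)$. The operator $\mathcal R$ has norm $O(\zeta)$ and Lipschitz constant $O(1)$. So $\partial\Psi-\mathcal R$ has an inverse of norm $O(1)$. Subtracting (16) at $X$ from (16) at $X'$ gives
$$|G(X')-G(X)|\lesssim|\mathcal Aw|+\big(|G(Z)|+|G(X)|\big)|w|.\tag{17}$$

Next, integrate $\partial\Psi$ along the segment from $X$ to $F(X)$. By Lemma 4.2 and (16),
$$\Psi\circ F=\Psi+\eta\big(\mathcal A\Psi+\phi+\widetilde{\mathcal R}G\big),$$
$$\widetilde{\mathcal R}=\mathcal R-\partial\Psi+\Big(\int_0^1\partial\Psi\big(X+t(F(X)-X)\big)dt\Big)(I+E).$$
Since $\eta\le\zeta$, the operator $\widetilde{\mathcal R}$ also has norm $O(\zeta)$ and Lipschitz constant $O(1)$. Taking differences and using (17) proves (15).

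**Step 2: separation.** Choose a unit vector $v$ such that $\partial\Psi(Z)v$ is an eigenvector of $\mathcal A$ for $\mu$. Let $x_0,x_0'$ be slow points of the $\rho$-ball whose difference is parallel to $v$. We show that $|x_0'-x_0|\le e^{-\ell}$.

Put $m'=\lceil2\ell/(\eta\mu)\rceil$. Then $\tau'=\eta m'\le3\ell/\mu\le\tau$. Define
$$y_j=(1+\eta\mu)^{-j}\big(\Psi(x_j')-\Psi(x_j)\big),\qquad\mathcal T=\frac{\mu I-\mathcal A}{1+\eta\mu}\succeq0 .$$
By (15), $y_{j+1}-y_j=\eta(-\mathcal Ty_j+e_j)$ with
$$|e_j|\lesssim\zeta\big(|\mathcal Ty_j|+\mu|y_j|\big)+\big(|G(Z)|+|G(x_j)|\big)|y_j|.\tag{18}$$
Since $\eta\|\mathcal T\|\le1$, expanding the quadratic form gives
$$\langle\mathcal Ty_{j+1},y_{j+1}\rangle-\langle\mathcal Ty_j,y_j\rangle\le\eta\big(|e_j|^2-|\mathcal Ty_j|^2\big).\tag{19}$$
The vector $y_0$ lies within $O(\rho|y_0|)$ of $\ker\mathcal T$. Hence $\tau'\langle\mathcal Ty_0,y_0\rangle\lesssim\zeta^2|y_0|^2$. Set
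$$\bar y=\max_{j\le m'}|y_j|,\qquad a_1=\Big(\tau'\eta\sum_{j<m'}|\mathcal Ty_j|^2\Big)^{1/2},\qquad a_2=\Big(\tau'\eta\sum_{j<m'}|e_j|^2\Big)^{1/2}.$$
Summing (19) gives $a_1\le a_2+O(\zeta\bar y)$. By (18) and slowness, $a_2\lesssim\zeta(a_1+\ell\bar y)$. Since $\zeta\ell=\kappa^{-C}$, these imply
$$\sum_{j<m'}|y_{j+1}-y_j|\le a_1+a_2\le\bar y/3 .$$
Thus $\bar y\le\frac32|y_0|$ and $|y_{m'}|\ge|y_0|/2$. As $(1+\eta\mu)^{m'}\ge e^\ell$, we obtain
$$e^\ell|x_0'-x_0|\lesssim|x'_{m'}-x_{m'}|\le6\zeta .$$
For large $C$, this gives $|x_0'-x_0|\le e^{-\ell}$.

Every line parallel to $v$ therefore meets the slow part of the ball in length at most $e^{-\ell}$. The ratio of the volumes of the unit balls in dimensions $nK-1$ and $nK$ is at most $nK$. Fubini's theorem completes the proof. ∎

### 6.6 Proof of Lemma 4.6

We may assume that the event is nonempty. Then $\theta\lesssim1$, and the monotonicity of $h$ gives $\theta T\ge(\kappa\ell)^C$. Take $\zeta$ and the least admissible $m$ from Lemma 4.5, applied with $14\ell$ and $\theta/2$ in place of $\ell$ and $\theta$. Then $\zeta\gtrsim1/\ell$ and $\tau=\eta m\lesssim\ell/\theta$. For large $C$, we have $\eta\le\zeta$ and $m\le N/4$.

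Say that an orbit *stalls at $k$* if $h(X_k)\ge\theta$ and
$$|G(X_k)|^2+\frac1m\sum_{j=k}^{k+m-1}|G(X_j)|^2\le\Big(\frac{\zeta}{2\tau}\Big)^2 .$$
On the event, (5) bounds the average of the left side over $N/2\le k\le N-m$ by
$$16h(X_{N/2})/T\le16\theta^2(\kappa\ell)^{-C}.$$
Since $\zeta/\tau\gtrsim\theta/\ell^2$, the orbit stalls at some such $k$. Fix $k$, and let $\mathcal F_k$ be the compact set of orbits in $\mathcal S$ that stall at $k$ and have $\sigma\ge e^{-\ell}$.

Put $a=e^{-\ell}/2$ and $\rho=e^{-10\ell}$. Let $\xi$ have a single nonzero entry $\xi_{k-1}=z$, where $z$ is uniform on the ball of radius $\rho$ about the origin and independent of $X_0$. From round $k$ on, $\mathbf x(X_0,\xi)$ is the orbit of $X_k+z$.

Suppose that this sequence lies within distance $a$ of $\mathcal F_k$. We have $\rho\le a\le1/T\le\theta(\kappa\ell)^{-C}$, and $h$ and $G$ are $O(1)$-Lipschitz on $\mathcal D$. It follows that $h(X_k)\ge\theta/2$, that $|G(X_k)|\le\zeta/\tau$, and that $X_k+z$ is slow. Also $\rho\le\zeta/\tau$. For each fixed $X_0$, Lemma 4.5 bounds the probability of this by $nKe^{-14\ell}/\rho\le e^{-3\ell}$.

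Now average Lemma 4.4 over $z$. Since $e^\ell\ge4$,
$$\mathbb P\big((X_0,\dots,X_N)\in\mathcal F_k\big)\le e^{-3\ell}+28e^{-6\ell}\le e^{-2\ell}.$$
A union bound over at most $N\le e^\ell$ values of $k$ finishes the proof. ∎

### 6.7 Proof of Theorem 4.7

Let $\ell_0=\log\frac{\kappa n}{r\delta\epsilon\eta}$, and let $C_3$ and $C_6$ be the constants of Lemmas 4.3 and 4.6. The quantities $T_1,\ell_2,\Lambda_0$ and the bound on $\Gamma$ below are at most fixed powers of $\kappa\ell_0$, with exponents independent of $C$. For large $C$, all the stepsize conditions we invoke therefore follow from $\eta\le(\kappa\ell_0)^{-C}$.

**Step 1: reaching a well-conditioned region.** Put $\ell_1=2\ell_0$ and $\theta_1=\lambda_K^2/16$. Let $N_1$ be the least even integer with
$$T_1=\eta N_1\ge\max\Big\{2,\ (\kappa\ell_1)^{C_6}\,\theta_1^{-2}\max_{\mathcal S}h\Big\}.$$
Then $N_1\le\eta^{-2}\le e^{\ell_1}$. By Lemma 4.3(i), every orbit in $\mathcal S$ has $\sigma(X_0,\dots,X_{N_1})\ge\eta^2\ge e^{-\ell_1}$. Lemma 4.6 shows that the event $\mathcal G_1=\{h(X_{N_1})\le\theta_1\}$ fails with probability at most $e^{-2\ell_0}$.

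**Step 2: doubling the horizon.** Put $N_j=2^{j-1}N_1$ and $T_j=\eta N_j$. We only consider $j\ge2$ with $T_j\le1/(\eta\epsilon)$. For these, $j\le2\ell_0$ and $N_j\le e^{2\ell_0}$.

Suppose first that
$$\sigma(X_{N_1},\dots,X_{N_j})\ge\eta(\kappa T_j)^{-C_3}.\tag{20}$$
Solve (6) on $[N_1,N_j]$ and extend the solution backward by $\Delta_k=\partial F_k(X_k)^{-1}(\Delta_{k+1}-\xi_k)$. Since $\|\partial F_k(X_k)^{-1}\|\le e^{O(\eta)}$,
$$|\Delta_k|\le e^{O(T_1)}\big(|\Delta_{N_1}|+\sqrt{N_1}\,|\xi|\big)\qquad(k\le N_1).$$
Thus (20) implies $\sigma(X_0,\dots,X_{N_j})\ge e^{-\ell_2}$, where $\ell_2=\kappa^{C'}(T_1+\ell_0)\ge2\ell_0$ for an absolute constant $C'$.

Let $\Lambda_0=2(\kappa\ell_2)^{C_6}\ge T_1$ and define
$$\mathcal G_j=\mathcal G_{j-1}\cap\{h(X_{N_j})\le\Lambda_0/T_j\}.$$
On $\mathcal G_{j-1}$, inequality (5) shows that the orbit $(X_{N_1},\dots,X_{N_j})$ has
$$\Gamma\le1+\sum_{i=1}^{j-1}2T_{i+1}h(X_{N_i})\le1+8\ell_0\Lambda_0 .$$
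So Lemma 4.3(ii) gives (20). With $\theta=\Lambda_0/T_j$, we also have on $\mathcal G_{j-1}$
$$h(X_{N_j/2})\le2\theta=\theta^2T_j(\kappa\ell_2)^{-C_6}.$$
Lemma 4.6 now yields $\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\le e^{-\ell_2}\le e^{-2\ell_0}$.

Let $j_*$ be the first index with $T_{j_*}\ge\Lambda_0/\epsilon$. For large $C$,
$$T_{j_*}\le2\Lambda_0/\epsilon\le\Lambda/\epsilon\le1/(\eta\epsilon).$$
Hence $N_{j_*}\le k_0$, and $\mathcal G_{j_*}$ fails with probability at most $2\ell_0e^{-2\ell_0}\le e^{-\ell_0}\le\delta$. On $\mathcal G_{j_*}$, the monotonicity of $h$ proves (a).

**Step 3: linear convergence.** In case (b), Lemma 4.1(d) and (5) give
$$h(X_{k+1})\le(1-\eta\gamma\lambda_K/4)\,h(X_k)\qquad(k\ge k_0).$$
By (5), $|X_{k+1}-X_k|^2\le8\eta h(X_k)$, so the step lengths are summable. The orbit converges to a point where $h=0$. ∎

### 6.8 Proof of Proposition 4.8

Let $u_i$ be orthonormal eigenvectors of $A$ for the eigenvalues $\lambda_i$. Let $Z$ have columns $\sqrt{\lambda_i}\,u_i$ for $i=1,\dots,K-1,K+1$. Then $|Z|\le\sqrt K$ and $h(Z)=(\lambda_K^2-\lambda_{K+1}^2)/4\le\gamma/2$.

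If $|X_0-Z|\le\gamma/8$, then $h(X_0)\lesssim\gamma$ and $|u_K^\top X_0|\le\sqrt{\lambda_K}/8$. Since $4h(X)-|A-XX^\top|^2$ is constant, every global minimizer satisfies $X_\star X_\star^\top=\sum_{i\le K}\lambda_iu_iu_i^\top$. So $|u_K^\top X_\star|=\sqrt{\lambda_K}$, and the orbit must travel at least $3\sqrt{\lambda_K}/8$. By (5) and the Cauchy–Schwarz inequality,
$$|X_k-X_0|^2\le8\eta k\,h(X_0)\lesssim\eta k\gamma .$$
Therefore $k\gtrsim1/(\eta\gamma)$. ∎

## References

[1] Ziyu Chen, Yingzhou Li and Xiuyuan Cheng. SpecNet2: Orthogonalization-free spectral embedding by neural networks. arXiv:2206.06644, 2022.

[2] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[3] Ziang Chen, Yingzhou Li and Jianfeng Lu. On the global convergence of randomized coordinate gradient descent for nonconvex optimization. *SIAM J. Optim.* 33, 2023.

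[4] Ziang Chen, Yingzhou Li and Zihao Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

[5] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[6] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.

[7] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[8] Yingzhou Li and Ruofan Wu. A stochastic gradient algorithm for non-separable optimization with convergence guarantee. arXiv:2606.10383, 2026.

[9] Yingzhou Li, Jianfeng Lu and Zhe Wang. Coordinatewise descent methods for leading eigenvalue problem. *SIAM J. Sci. Comput.* 41, 2019.

[10] J. Wang, W. Wang, D. Garber and N. Srebro. Efficient coordinate-wise leading eigenvector computation. arXiv:1702.07834, 2017.

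[11] Zeyuan Allen-Zhu and Yuanzhi Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. arXiv:1607.07837, 2016.

[12] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. arXiv:2106.15013, 2021.

[13] H. Chen, X. Chen, M. Elmasri and Q. Sun. Gradient descent in matrix factorization: Understanding large initialization. arXiv:2305.19206, 2023.

[14] Q. Wang, R. Hu and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.* 267, 2014.

[15] A. Orvieto and A. Lucchi. Shadowing properties of optimization algorithms. arXiv:1911.05206, 2019.

[16] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.

[17] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 1965.

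[18] U. Helmke and J. B. Moore. *Optimization and Dynamical Systems*. Springer, 1994.

[19] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 1986.
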